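\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tx}{T_{\mathbf{x}}}
\newcommand{\Sx}{S_{\mathbf{x}}^{*}}
\newcommand{\fd}{f^{\dagger}}
\newcommand{\fz}{f_{\mathbf{z}}^{\lambda}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Rt}{\mathcal{R}}
\newcommand{\lc}{\lambda_{\circ}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Minimax $L^p$ rates under a general source condition]{Minimax $L^p$ rates under a general source condition in learning over a Hilbert space}
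\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Under a general source condition, spectral regularization is known to reach the optimal rate in $L^2$ and in the norm of the hypothesis space. We show that the $L^p$ rates implied by these results are suboptimal for every $2<p<\infty$. We determine the minimax rate in $L^p$, including its logarithmic factors, for every index function and with no assumption on the eigenfunctions. It is attained by thresholding the regularization path pointwise, and for H\"older source conditions every linear estimator misses it by a power of the sample size. We also sharpen the two known error bounds for spectral regularization and extend them to index functions that no finite qualification covers.
\end{abstract}

\maketitle

\section{Introduction}

We study least-square regression with bounded inputs in a real separable Hilbert space $H$. The difficulty of this problem is usually described through the covariance operator $T$ of the inputs. Its eigenvalues are assumed to decay like $i^{-b}$ with $b>1$, and the target is assumed to satisfy a general source condition
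$$\fd=\phi(T)v,\qquad \|v\|\le R,$$
where $\phi$ is an index function. Every target has such a representation for some $\phi$ and $R$ \cite{MH}, so it is desirable to have results that do not restrict $\phi$.

Gupta and Sivananthan \cite[Theorem 3.1]{GS} removed the operator monotonicity and Lipschitz conditions that earlier work had placed on $\phi$. Let $n$ be the sample size and let $\lambda_*$ solve $n\lambda^{1+1/b}\phi(\lambda)^2=1$. If the qualification of the method covers $\sqrt t\,\phi(t)$, their theorem gives the rate $\phi(\lambda_*)$ in $H$ and the rate $\sqrt{\lambda_*}\,\phi(\lambda_*)$ in $L^2$. The first controls the largest prediction error and the second its mean square. Both are optimal. Together they give the rate $\lambda_*^{1/p}\phi(\lambda_*)$ in $L^p$, and to our knowledge nothing better is available under these assumptions. Is this the true size of the higher moments of the prediction error?

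We show that it is not, for any $\phi$ and any $2<p<\infty$. Under the assumptions of \cite{GS}, the minimax rate in $L^p$ is
\begin{equation}\label{rate}
\Rt_{n,p}=\sup_{0<t\le\lambda_*}\ t^{1/p}\phi(t)\,\min\Big\{1,\frac{\log(e\lambda_*/t)}{n\,t\,\phi(t)^2}\Big\}^{\frac12-\frac1p},\qquad 2\le p<\infty .
\end{equation}
For $\phi(t)=t^r$ this rate changes form at $p=4r+4$, and from there on it does not depend on $b$. We also improve the theorem of \cite{GS} for the spectral estimator itself. Our bound holds for every index function and on a wider range of parameters, and the confidence level enters it additively. In a well-specified model it gives the best $L^p$ rate that a linear estimator can have. For example, when $r=\frac12$, $b=2$ and $p=4$, the rate implied by \cite{GS} is $n^{-3/10}$, the best linear rate is $n^{-1/3}$, and the minimax rate is $n^{-7/20}$.

\subsection{Related work}
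Optimal rates under H\"older source conditions were proved in \cite{CDV} for Tikhonov regularization and in \cite{BM} for general families. Products of an operator monotone and a Lipschitz index function were treated in \cite{BPR,RS,LRRC}, and \cite{LRRC} already allows parameters close to $1/n$. The bounds of \cite{BM,LRRC} in the norms $\|T^{\theta}\cdot\|$ lead to the same $L^p$ rate $\lambda_*^{1/p}\phi(\lambda_*)$. The papers \cite{FS,ZLL,WW} go further with the help of an embedding condition on the eigenfunctions, which we do not impose. Instance-wise bounds for spectral filters were recently obtained in \cite{LLS,KFBLW}. They concern the $L^2$ risk.

For Sobolev and Besov classes, the failure of linear estimators in $L^p$ and the change of regime are classical \cite{Nem,DJ,DJKP,LMS}. We borrow soft thresholding and the sparse alternatives of the lower bound from this literature, and thresholds that grow like the square root of the level from \cite{DeJ}. Here, however, the marginal is unknown and no localized basis is available, so we threshold function values instead of coefficients. To allow a regression function outside $H$, we relabel the sample with an undersmoothed fit, a device used for another purpose in \cite{KW}. The fit is averaged stochastic gradient descent, for which see \cite{DB,JKKNS,PRB}.

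\subsection{Organization}
Section~\ref{sec:pre} fixes the setting and the notation. Section~\ref{sec:main} lists the assumptions, states and proves the two theorems, and derives explicit rates. The auxiliary lemmas are collected at its end.

\section{Preliminaries}\label{sec:pre}

Let $\rho$ be the law of a pair $(x,y)\in H\times\mathbb R$, with marginal $\rho_H$ and regression function $f_\rho(x)=\E[y\,|\,x]$. The inputs are bounded, and we scale them so that $\|x\|\le1$ almost surely. We identify $f\in H$ with the function $f(x)=\langle f,x\rangle$. The norm of $H$ and the operator norm are both written $\|\cdot\|$, and $\|\cdot\|_p$ is the norm of $L^p(\rho_H)$. For a real random variable $Z$ we write $[Z]_q=(\E|Z|^q)^{1/q}$.

\subsection{The operator equation}
Given an i.i.d.\ sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^n$, put
$$T=\E[x\otimes x],\qquad \Tx=\frac1n\sum_{i=1}^n x_i\otimes x_i,\qquad \Sx\alpha=\frac1n\sum_{i=1}^n\alpha_ix_i\quad(\alpha\in\mathbb R^n).$$
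Both $T$ and $\Tx$ have trace at most one, and $\|f\|_2=\|T^{1/2}f\|$. The effective dimension is $\N(\lambda)=\tr\big(T(T+\lambda)^{-1}\big)$. Minimizing the empirical squared loss leads to the ill-posed equation $\Tx f=\Sx\mathbf y$.

\subsection{Regularization family}
By a regularization family we mean Borel functions $g_\lambda:[0,1]\to\mathbb R$, $0<\lambda\le1$, such that for some constant $G$
\begin{equation}\label{filter}
(t+\lambda)|g_\lambda(t)|\le G,\qquad 0\le t\le1 .
\end{equation}
This includes the families of \cite{BPR,GS}. The spectral estimator is $\fz=g_\lambda(\Tx)\Sx\mathbf y$. The residual $r_\lambda(t)=1-tg_\lambda(t)$ satisfies $|r_\lambda|\le1+G$. The family has qualification $\nu$ if $|r_\lambda(t)|t^\nu\le\gamma_\nu\lambda^\nu$ for all $t$ and $\lambda$. We say that $\nu$ covers a function $\psi$ if $\psi(u)\le C(u/\lambda)^\nu\psi(\lambda)$ for $0<\lambda\le u\le1$.

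\subsection{Relation with kernel regression}
Let $\mathsf K$ be a measurable kernel with $\mathsf K(\xi,\xi)\le1$ whose reproducing kernel Hilbert space is separable. Take this space as $H$ and put $x=\mathsf K(\xi,\cdot)$. Function values and $L^p$ norms are unchanged by this substitution, so all the upper bounds below apply to kernel regression.

\subsection{Smoothness condition}
An index function is a continuous non-decreasing function $\phi$ on $[0,1]$ that vanishes exactly at $0$. We normalize $\phi(1)=1$ and set $\phi(t)=1$ for $t>1$. The source set is $\Omega_{\phi,R}=\{\phi(T)v:\|v\|\le R\}$. Instead of a covering condition we use the quantity
$$\beta_\theta(\lambda)=\sup_{0\le t\le1}\,(1+t/\lambda)^{\theta}\,|r_\lambda(t)|\,\phi\big(4\max\{t,\lambda\}\big),\qquad 0\le\theta\le\tfrac12 .$$

\begin{example}\label{ex}
For spectral cut-off, $g_\lambda(t)=t^{-1}\one_{t>\lambda}$, we have $G=2$ and $\beta_\theta(\lambda)\le2\phi(4\lambda)$ for every index function. This includes functions such as $e^{1-1/t}$, which no finite $\nu$ covers.

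If a family has a qualification $\nu$ that covers $t^\theta\phi(t)$, then $\beta_\theta(\lambda)\le C\phi(\lambda)$. Indeed, covering says that $\phi(u)\le C(u/\lambda)^{\nu-\theta}\phi(\lambda)$ for $\lambda\le u\le1$. Letting $\lambda\to0$ shows that $\nu>\theta$, so the inequality also holds for $u>1$. It remains to multiply by $|r_\lambda(t)|\le C(1+t/\lambda)^{-\nu}$.
\end{example}

\section{Main results}\label{sec:main}

Each of the following assumptions is implied by the assumption with the same number in \cite{GS}.

\begin{assumption}\label{a1}
$\E y^2<\infty$, and the risk $\E(y-f(x))^2$ has a minimizer $\fd$ in $H$.
\end{assumption}

The residual $\epsilon=y-\fd(x)$ then satisfies $\E[\epsilon x]=0$. We do not assume that $f_\rho=\fd$.

\begin{assumption}\label{a2}
$\fd\in\Omega_{\phi,R}$ for an index function $\phi$ and some $R>0$.
\end{assumption}

\begin{assumption}\label{a3}
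For some $\sigma>0$ and all integers $k\ge2$, $\E[|\epsilon|^k\,|\,x]\le\frac12k!\,\sigma^k$ almost surely.
\end{assumption}

The exponential condition of \cite{GS}, with constants $\Sigma$ and $M$, gives this with $\sigma=\max\{\Sigma,M\}$. We put $\Delta=\|f_\rho-\fd\|_\infty$, so that $\Delta\le\sigma$. The model is well specified if $\Delta=0$, which is automatic when $H$ is dense in $L^2(\rho_H)$.

\begin{assumption}\label{a4}
For some $b>1$ and $C_\mu>0$, the ordered eigenvalues of $T$ satisfy $\mu_i\le C_\mu i^{-b}$.
\end{assumption}

Comparison with an integral gives $\N(\lambda)\le C\lambda^{-1/b}$. We write $\mathcal P$ for the set of all $\rho$ that satisfy Assumptions \ref{a1}--\ref{a4} with given $\phi,R,\sigma,b,C_\mu$. Throughout, $0<\eta<1$ and $\ell=\log(4/\eta)>1$. The constants $C,c>0$ may change from line to line.

\begin{theorem}\label{thm1}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\lambda\in(0,1]$ satisfy
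\begin{equation}\label{range}
n\lambda\ge30\log\big(4(1+\N(\lambda))/\eta\big).
\end{equation}
\begin{enumerate}
\item With probability at least $1-\eta$,
$$\|\fz-\fd\|\le C\Big(R\beta_0(\lambda)+\frac{\sigma\sqrt{\N(\lambda)}+(\sigma+\|\fd\|)\sqrt\ell}{\sqrt{n\lambda}}\Big),$$
where $C$ depends only on $G$.
\item For $2\le p<\infty$, with probability at least $1-\eta$,
$$\|\fz-\fd\|_p\le C\lambda^{1/p}\Big(R\beta_{1/p}(\lambda)+\frac{\sigma\N(\lambda)^{1/p}+\Delta\sqrt{\N(\lambda)}+(\sigma+\|\fd\|)\sqrt\ell}{\sqrt{n\lambda}}\Big),$$
where $C$ depends only on $G$ and $p$.
\end{enumerate}
\end{theorem}

For $2\le p<\infty$ define
$$\Psi_p(t)=t^{\frac12+\frac1{bp}}\phi(t),\qquad \lambda_{n,p}=\Psi_p^{-1}(n^{-1/2}),\qquad \lambda_*=\lambda_{n,2}.$$
Thus $\lambda_*$ is the parameter chosen in \cite{GS}. These numbers tend to zero, and $\phi\le1$ gives
\begin{equation}\label{lamlow}
\lambda_{n,p}\ge n^{-bp/(bp+2)},\qquad\text{in particular}\quad\lambda_*\ge n^{-b/(b+1)}.
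\end{equation}
The next estimator starts near $\lambda_*$ and uses smaller parameters only at those points where they change the prediction significantly. Let $\soft_\tau(a)=\operatorname{sign}(a)(|a|-\tau)_+$.

\begin{definition}\label{est}
Split $3n$ observations into $\{(x_i,y_i)\}_{i=1}^n$ and $\{(x_s',y_s')\}_{s=1}^{2n}$. For a constant $K$ put
$$\lc=\frac{K\log n}{n},\qquad\lambda_j=2^{-j-2}\lambda_*,\qquad J=\max\{j:\lambda_j\ge\lc\},\qquad\tau_j=K\sqrt{\frac{j+\ell}{n\lambda_j}} .$$
\begin{enumerate}
\item[(i)] With $\gamma=1/(n\lc)$ and $w_0=0$, compute $w_s=w_{s-1}+\gamma(y_s'-\langle w_{s-1},x_s'\rangle)x_s'$. Put $\bar w=\frac1n\sum_{s=n+1}^{2n}w_s$ and $\tilde y_i=\bar w(x_i)$.
\item[(ii)] Compute the spectral cut-off estimators $\hat f_j=g_{\lambda_j}(\Tx)\Sx\tilde{\mathbf y}$ for $0\le j\le J$.
\item[(iii)] Output the function
$$\hat f(x)=\hat f_0(x)+\sum_{j=1}^J\soft_{\tau_j}\big(\hat f_j(x)-\hat f_{j-1}(x)\big).$$
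\end{enumerate}
\end{definition}

We call an estimator \emph{linear} if it has the form $\tilde f(x)=\sum_kA_k(x)y_k$, where the functions $A_k$ may depend on all the inputs but not on the outputs. Spectral estimators with an a priori parameter are linear.

\begin{theorem}\label{thm2}
Let $2\le p<\infty$, let $\phi$ be any index function, and let $\Rt_{n,p}$ be given by \eqref{rate}.
\begin{enumerate}
\item There is $K_0=K_0(p,\sigma,R)$ with the following property. If $K\ge K_0$, $n\ge n_0$, $\eta\ge1/n$ and $\rho\in\mathcal P$, then with probability at least $1-\eta$
$$\|\hat f-\fd\|_p\le C\,\Rt_{n,p}\sqrt{\log(4/\eta)} .$$
Here $C$ and $n_0$ depend only on $K,p,\sigma,R,b,C_\mu$. If $\Delta=0$, the same holds with step (i) omitted and $\tilde{\mathbf y}=\mathbf y$.
\item Let $\dim H=\infty$. For all large $n$, every estimator $\tilde f$ based on $3n$ observations satisfies
$$\sup_{\rho\in\mathcal P}\PP\big(\|\tilde f-\fd\|_p\ge c\,\Rt_{n,p}\big)\ge\tfrac14 .$$
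If $\tilde f$ takes values in $H$, the same holds for the event $\|\tilde f-\fd\|\ge c\,\phi(\lambda_*)$.
\item Let $\dim H=\infty$. For all large $n$, every linear estimator $\tilde f$ based on $3n$ observations satisfies
$$\sup_{\rho\in\mathcal P}\PP\big(\|\tilde f-\fd\|_p\ge c\,\lambda_{n,p}^{1/p}\phi(\lambda_{n,p})\big)\ge c .$$
\end{enumerate}
In (2) and (3), $c>0$ depends only on $p,\sigma,R,b,C_\mu$. Both hold already for well-specified models with Gaussian noise and one known marginal with $\mu_i\asymp i^{-b}$.
\end{theorem}

The proofs use the event
$$\A_\lambda=\big\{\tfrac12(T+\lambda)\preceq\Tx+\lambda\preceq\tfrac32(T+\lambda)\big\},$$
which grows with $\lambda$. On it, $\frac23(T+\lambda)^{-1}\preceq(\Tx+\lambda)^{-1}\preceq2(T+\lambda)^{-1}$. They also use Markov's inequality in the form
\begin{equation}\label{markov}
\PP(|Z|>e[Z]_q)\le e^{-q}\le\eta/16\qquad(q\ge2\ell).
\end{equation}

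\subsection{Proof of part (1) of Theorem \ref{thm1}}
Most of the argument serves both parts. Let $\|\cdot\|_\diamond$ be either $\|\cdot\|$, with $\theta=0$, or $\|\cdot\|_p$, with $\theta=1/p$. By \eqref{range} and Lemma \ref{event}, $2\ell\le n\lambda$ and $\PP(\A_\lambda^c)\le\eta/4$. We work on $\A_\lambda$, where Lemma \ref{interp} gives $\|h\|_\diamond\le2\|(\Tx+\lambda)^\theta h\|$. With \eqref{filter} this yields
\begin{equation}\label{gnorm}
\|g_\lambda(\Tx)h\|_\diamond\le2G\lambda^{\theta-1/2}\|(\Tx+\lambda)^{-1/2}h\| .
\end{equation}
Put $\omega_i=y_i-f_\rho(x_i)$ and $\omega_i'=f_\rho(x_i)-\fd(x_i)$. Then
$$\|\fz-\fd\|_\diamond\le\underbrace{\|r_\lambda(\Tx)\fd\|_\diamond}_{\textit{Term-1}}+\underbrace{\|g_\lambda(\Tx)\Sx\omega'\|_\diamond}_{\textit{Term-2}}+\underbrace{\|g_\lambda(\Tx)\Sx\omega\|_\diamond}_{\textit{Term-3}} .$$
Each of the four probabilistic estimates below fails with probability at most $\eta/16$.

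\medskip\noindent
Estimation of \textit{Term-1}: Take $I_k,P_k,a_k,d_k$ from Lemma \ref{source}, with $f=\fd$. For $t\in I_k$ we have $t+\lambda\le2^{k+1}\lambda\le4\max\{t,\lambda\}$. Since $\theta\le\frac12$, it follows that
$$\|(\Tx+\lambda)^\theta r_\lambda(\Tx)P_k\fd\|\le\lambda^\theta\beta_\theta(\lambda)a_k+2(1+G)\lambda^{\theta-1/2}d_k .$$
The vectors on the left are orthogonal for different $k$. Hence
$$\textit{Term-1}\le C\lambda^\theta\Big(R\beta_\theta(\lambda)+\|\fd\|\sqrt{\ell/(n\lambda)}\Big).$$

\noindent
Estimation of \textit{Term-2}: The vectors $Z_i=n^{-1}\omega_i'(T+\lambda)^{-1/2}x_i$ are centred, because $\E[\epsilon x]=0$. They satisfy $\E\|\sum_iZ_i\|^2\le\Delta^2\N(\lambda)/n$. Apply Lemma \ref{tools}(c) with $V=\Delta/\sqrt n$, $B=\Delta/(n\sqrt\lambda)$ and $t=2\ell\le n\lambda$. By \eqref{gnorm},
$$\textit{Term-2}\le C\lambda^\theta\Delta\,\frac{\sqrt{\N(\lambda)}+\sqrt\ell}{\sqrt{n\lambda}} .$$

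\noindent
Estimation of \textit{Term-3}: Given $\mathbf x$, the $\omega_i$ are independent and centred, and $\E[|\omega_i|^k\,|\,\mathbf x]\le k!(2\sigma)^k$. By \eqref{gnorm}, the seminorm $F(\alpha)=\|g_\lambda(\Tx)\Sx\alpha\|_\diamond$ satisfies
$$F(\alpha)\le2G\lambda^{\theta-1/2}\min\Big\{\frac{|\alpha|_2}{\sqrt n},\frac{|\alpha|_1}{n\sqrt\lambda}\Big\},$$
where $|\cdot|_1$ and $|\cdot|_2$ are the usual norms on $\mathbb R^n$. Lemma \ref{tools}(d) with $q=2\ell$ and \eqref{markov} give
\begin{equation}\label{term3}
\textit{Term-3}\le C\sigma\Big(\E[F(\mathcal E)\,|\,\mathbf x]+\lambda^\theta\sqrt{\ell/(n\lambda)}\Big),
\end{equation}
where $\mathcal E$ has independent symmetric exponential coordinates.

Now let $\theta=0$. Then
$$\E[F(\mathcal E)^2\,|\,\mathbf x]=\frac2{n^2}\sum_{i=1}^n\|g_\lambda(\Tx)x_i\|^2\le\frac{4G^2}{n\lambda}\cdot\frac1n\sum_{i=1}^n\langle x_i,(T+\lambda)^{-1}x_i\rangle .$$
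The summands lie in $[0,1/\lambda]$ and have mean $\N(\lambda)$. Lemma \ref{tools}(a), with $V^2=\N(\lambda)/(n\lambda)$ and $B=1/(n\lambda)$, and \eqref{markov} bound their average by $C(\N(\lambda)+1)$. Adding the three terms and using $\Delta\le\sigma$ proves part (1). \qed

\subsection{Proof of part (2) of Theorem \ref{thm1}}
Only the expectation in \eqref{term3} has to be estimated again. Lemma \ref{noise}, with $\zeta=\Sx\mathcal E$ and $q=p$, gives
$$\E[F(\mathcal E)\,|\,\mathbf x]\le C\,\frac{(\lambda\N(\lambda))^{1/p}}{\sqrt{n\lambda}} .$$
Adding the three terms with $\theta=1/p$ proves part (2). \qed

\subsection{Proof of part (1) of Theorem \ref{thm2}}
Write $\Rt=\Rt_{n,p}$. Since $n\lambda_*\phi(\lambda_*)^2=\lambda_*^{-1/b}\ge1$, the choice $t=\lambda_*$ in \eqref{rate} gives
\begin{equation}\label{dense}
\Rt\ge\frac{\lambda_*^{(1-1/b)/p}}{\sqrt{n\lambda_*}}\ge\frac1{\sqrt n}.
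\end{equation}
Let $K\ge40$. By Lemma \ref{event} and $\N(\lc)\le n$, we have $\PP(\A_{\lc}^c)\le14(1+n)n^{-4}\le\eta/4$ for $n\ge n_0$. We work on $\A_{\lc}$.

Put $\bar f=\E\bar w$ and $\zeta=\Tx(\bar w-\bar f)$, so that $\Sx\tilde{\mathbf y}=\Tx\bar f+\zeta$. By Lemma \ref{sgd}, $\bar f\in\Omega_{\phi,R}$. The vector $\bar w$ is independent of $\mathbf x$, and $\|(T+\lc)^{-1/2}\Tx u\|^2\le\frac32\|\Tx^{1/2}u\|^2$. So the same lemma shows that, conditionally on $\mathbf x$,
\begin{equation}\label{subg}
[\langle u,\zeta\rangle]_q\le\Gamma\sqrt{q/n}\,\|(\Tx+\lc)^{1/2}u\|\qquad(u\in H,\ 2\le q\le c_1K\log n),
\end{equation}
where $\Gamma$ is an absolute multiple of $\sigma+R$. If $\Delta=0$ and step (i) is omitted, we take $\bar f=\fd$ and $\zeta=\Sx\omega$ instead, and \eqref{subg} follows from Lemma \ref{noise}. In both cases we set
$$K_0=\max\{40,\ 4p/c_1,\ 3e^2\Gamma\sqrt p\}.$$

For $j\ge0$ put $u_j=4\lambda_j=2^{-j}\lambda_*$, $\phi_j=\phi(u_j)$ and $s_j=\sqrt{(j+1)/(nu_j)}$. Since $\log(e\lambda_*/u_j)\ge(j+1)\log2$, the choice $t=u_j$ in \eqref{rate} gives
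\begin{equation}\label{levels}
u_j\phi_j^2\min\{\phi_j,s_j\}^{p-2}\le C\Rt^p .
\end{equation}
The sequence $\phi_j$ is non-increasing, $s_j$ is increasing, and $\phi_0\ge s_0$. Let $m$ be the largest $j\le J$ with $\phi_j\ge s_j$. We claim that $\phi_{m+1}\le Cs_{m+1}$. This is clear if $m<J$. If $m=J$, note that $nu_{J+1}<4K\log n$, and that $J\ge c\log n$ by \eqref{lamlow}. Hence $s_{J+1}\ge c\ge c\,\phi_{J+1}$. Now \eqref{levels}, with $j=m$ and $j=m+1$, gives
\begin{equation}\label{cross}
u_m^{1/p}(s_m+\phi_{m+1})\le C\Rt .
\end{equation}

Let $\Pi_0,\Pi_1,\dots,\Pi_J,\Pi_{J+1}$ be the spectral projections of $\Tx$ for the intervals
$$(\lambda_0,1],\ (\lambda_1,\lambda_0],\ \dots,\ (\lambda_J,\lambda_{J-1}],\ [0,\lambda_J].$$
Lemma \ref{interp} with $A=2(\Tx+\lc)$ gives
\begin{equation}\label{bern}
\|\Pi_jh\|_{p'}\le(2u_j)^{1/p'}\|\Pi_jh\|\qquad(1\le j\le J+1,\ 2\le p'<\infty).
\end{equation}
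For $j\le J$ put $\xi_j=\Tx^{-1}\Pi_j\zeta$. Then $\hat f_0=\Pi_0\bar f+\xi_0$ and $\hat f_j-\hat f_{j-1}=\Pi_j\bar f+\xi_j$. Applying Lemma \ref{elem}(a) at each point $x$, we obtain
\begin{align*}
\|\hat f-\fd\|_p\le{}&\underbrace{\|\xi_0\|_p+\sum_{j=1}^J\big\|(|\xi_j|-\tau_j)_+\big\|_p}_{\textit{Term-4}}+\underbrace{\Big\|\sum_{j=1}^m\min\{|\Pi_j\bar f|,2\tau_j\}\Big\|_p}_{\textit{Term-5}}\\
&+\underbrace{\sum_{j=m+1}^{J+1}\|\Pi_j\bar f\|_p}_{\textit{Term-6}}+\underbrace{\|\bar f-\fd\|_p}_{\textit{Term-7}} .
\end{align*}

\noindent
Estimation of \textit{Term-4}: We argue conditionally on $\mathbf x$. Put $q_j=p(j+\ell)$. Since $J\le\log_2n$ and $\ell\le2\log n$, we have $q_j\le4p\log n\le c_1K\log n$ for $j\le J$. By \eqref{subg} and Lemma \ref{noise}, with $G=2$ and $\lambda=\lambda_j$,
\begin{equation}\label{xi}
\big[\|\xi_j\|_{p'}\big]_{q_j}\le3\Gamma\sqrt{\frac{q_j}{n\lambda_j}}\,(\lambda_j\N(\lambda_j))^{1/p'}\le e^{-2}\tau_j\,(\lambda_j\N(\lambda_j))^{1/p'}\qquad(2\le p'\le q_j).
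\end{equation}
Moreover $\lambda_j\N(\lambda_j)\le C\lambda_*^{1-1/b}$, so \eqref{dense} gives
$$\tau_j(\lambda_j\N(\lambda_j))^{1/p}\le C2^{j/2}\sqrt{j+\ell}\;\Rt .$$
For $j=0$, take $p'=p$ in \eqref{xi} and use \eqref{markov}. This gives $\|\xi_0\|_p\le C\sqrt\ell\,\Rt$ outside an event of probability $\eta/16$. For $j\ge1$, take $p'=q_j$ and use $(|z|-\tau)_+^p\le\tau^{p-q_j}|z|^{q_j}$. This gives
$$\E\big\|(|\xi_j|-\tau_j)_+\big\|_p^p\le e^{-2q_j}\,\tau_j^p\,\lambda_j\N(\lambda_j).$$
By Jensen's inequality,
$$\E\sum_{j=1}^J\big\|(|\xi_j|-\tau_j)_+\big\|_p\le C\Rt\sum_{j\ge1}2^{j/2}\sqrt{j+\ell}\,e^{-2(j+\ell)}\le Ce^{-2\ell}\sqrt\ell\,\Rt .$$
Markov's inequality now shows that $\textit{Term-4}\le C\sqrt\ell\,\Rt$ outside an event of probability $\eta/8$.

\medskip\noindent
Estimation of \textit{Term-5}: Apply Lemma \ref{source} to $\bar f$ with $\lambda=\lambda_m$, and discard its exceptional event. For $1\le j\le m$ we have $\Pi_j=P_k$ with $k=m-j+1$, and $2^{k+1}\lambda_m=u_j$. Since $(nu_j)^{-1/2}\le s_j\le\phi_j$, the numbers $\alpha_j=a_k+\sqrt{2n}\,d_k$ satisfy
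$$\|\Pi_j\bar f\|\le\phi_j\alpha_j,\qquad\sum_{j=1}^m\alpha_j^2\le C\ell .$$
Let $p>2$. We have $\tau_{j+1}\ge\sqrt2\,\tau_j$ and $\tau_j\le2K\sqrt\ell\,s_j$. Apply Lemma \ref{elem}(b) at each point, integrate, and use \eqref{bern} with $p'=2$ and then \eqref{levels}:
$$(\textit{Term-5})^p\le C\sum_{j=1}^m\tau_j^{p-2}\|\Pi_j\bar f\|_2^2\le C\ell^{p/2-1}\sum_{j=1}^ms_j^{p-2}u_j\phi_j^2\alpha_j^2\le C\ell^{p/2}\Rt^p .$$
If $p=2$, then $\Rt=\sqrt{\lambda_*}\,\phi_0$, and the triangle inequality gives $\textit{Term-5}\le\sum_j\sqrt{2u_j}\,\phi_0\alpha_j\le C\sqrt\ell\,\Rt$.

\medskip\noindent
Estimation of \textit{Term-6}: For $j>m$, the same application of Lemma \ref{source} gives
$$\|\Pi_j\bar f\|\le\|P_0\bar f\|\le C(\phi_{m+1}+\sqrt\ell\,s_m).$$
Since $\sum_{j>m}u_j^{1/p}\le Cu_m^{1/p}$, it follows from \eqref{bern} and \eqref{cross} that $\textit{Term-6}\le C\sqrt\ell\,\Rt$.

\medskip\noindent
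Estimation of \textit{Term-7}: By Lemma \ref{sgd}, and Lemma \ref{interp} with $A=T+\lc$,
$$\textit{Term-7}\le R\sup_{0\le t\le1}(t+\lc)^{1/p}\phi(t)e^{-t/\lc}\le2eR\sup_{\lc\le t\le1}t^{1/p}\phi(t)e^{-t/\lc}.$$
For $t>\lc\log n$ the last expression under the supremum is at most $1/n\le\Rt$. For $\lc\le t\le\lc\log n$, \eqref{lamlow} gives $t\le\lambda_*$ and $\log(e\lambda_*/t)\ge c\log n$. The minimum in \eqref{rate} is then at least $c\lc/t\ge ce^{-t/\lc}$, and so is its power $\frac12-\frac1p$. Hence $\textit{Term-7}\le C\Rt$.

The discarded events have total probability at most $\eta/4+\eta/8+\eta/16<\eta$. \qed

\subsection{Proof of part (2) of Theorem \ref{thm2}}
Let $(e_i)$ be an orthonormal basis of $H$. Put $\mu_i=c_0i^{-b}$, where $0<c_0\le C_\mu$ and $c_0\sum_ii^{-(b+1)/2}\le1$. Let $\rho_H$ give mass $\mu_i$ to $e_i$ and the remaining mass to $0$, so that $Te_i=\mu_ie_i$. For $f\in H$ let $\rho_f$ be the law of $(x,f(x)+\sigma Z)$, where $Z$ is an independent standard normal variable.

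For $0<t\le c_0$, the set $D_t=\{i:t\le\mu_i\le2^bt\}$ has at least $c_2t^{-1/b}$ elements, where $c_2=c_0^{1/b}/4$. If $f\in\operatorname{span}\{e_i:i\in D_t\}$ and $\|f\|\le R\phi(t)$, then $\rho_f\in\mathcal P$. For such $f$, and for any function $F$,
\begin{equation}\label{kl}
\mathrm{KL}\big(\rho_f^{\otimes3n},\rho_0^{\otimes3n}\big)\le\frac{3\cdot2^b\,nt\|f\|^2}{2\sigma^2},\qquad\|F\|_p^p\ge t\sum_{i\in D_t}|F(e_i)|^p .
\end{equation}

Put $\delta=c_2/130$, and let $n$ be so large that $\lambda_*^{1/b}\le\delta$. Then $\lambda_*\le c_0$. Fix $t\le\lambda_*$ and define
$$L=\log(e\lambda_*/t),\quad h^2=\min\Big\{\phi(t)^2,\frac L{nt}\Big\},\quad s=\Big\lceil\frac{\delta\phi(t)^2}{h^2}\Big\rceil,\quad M=\big\lceil64(\lambda_*/t)^{1/b}\big\rceil .$$
Since $nt\phi(t)^2\le\lambda_*^{-1/b}$ and $L\ge1$, we have $1\le\phi(t)^2/h^2\le\lambda_*^{-1/b}$. Hence $sh^2\le2\phi(t)^2$ and
$$sM\le65(\delta+\lambda_*^{1/b})\,t^{-1/b}\le|D_t| .$$
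We may therefore choose distinct indices $i(k,l)\in D_t$ for $1\le k\le s$ and $1\le l\le M$.

A Hamming ball of radius $s/2$ in $\{1,\dots,M\}^s$ has at most $2^sM^{s/2}$ elements. So there is a set $\mathcal C$ of at least $(M/4)^{s/2}$ words with pairwise distances larger than $s/2$. In particular, $\log|\mathcal C|\ge\max\{\log4,\,sL/(2b)\}$. For $z\in\mathcal C$ put
$$f_z=c_3h\sum_{k=1}^se_{i(k,z_k)} .$$
Then $\|f_z\|^2\le2c_3^2\phi(t)^2$ and $nt\|f_z\|^2\le c_3^2sL$. For a small $c_3=c_3(\sigma,R,b)$, each $\rho_{f_z}$ therefore lies in $\mathcal P$, and the divergence in \eqref{kl} is at most $\frac14\log|\mathcal C|$. By Fano's inequality, any rule for identifying $z$ errs, for some $z$, with probability at least $1-\frac14-\log2/\log|\mathcal C|\ge\frac14$.

For $z\ne z'$, the vectors $f_z$ and $f_{z'}$ differ in at least $s$ coordinates. Thus
$$\|f_z-f_{z'}\|_p^p\ge\delta c_3^p\,t\phi(t)^2h^{p-2},\qquad\|f_z-f_{z'}\|^2\ge\delta c_3^2\phi(t)^2 .$$
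The rule that selects the $f_z$ nearest to $\tilde f$ can err only if the estimation error is at least half the separation. Since $\sup_{t\le\lambda_*}t\phi(t)^2h^{p-2}=\Rt_{n,p}^p$, a nearly maximizing $t$ gives the first claim. The choice $t=\lambda_*$ gives the second. \qed

\subsection{Proof of part (3) of Theorem \ref{thm2}}
We keep the same model and take $t=\lambda_{n,p}$, which is at most $c_0$ for large $n$. For $i\in D_t$, let $n_i$ be the number of inputs equal to $e_i$, and put $\alpha_i=\sum_{k:\,x_k=e_i}A_k(e_i)$.

Suppose first that $\PP(\alpha_i\le\frac12)\ge\frac14$ for some $i\in D_t$, and take $f=R\phi(t)e_i$. Given the inputs, $\tilde f(e_i)$ is Gaussian with mean $\alpha_iR\phi(t)$. With probability at least $\frac18$ it is at most $R\phi(t)/2$, and then $\|\tilde f-f\|_p\ge t^{1/p}R\phi(t)/2$.

Otherwise take $f=0$. Call $i\in D_t$ good if $\alpha_i>\frac12$ and $n_i\le12\cdot2^bnt$. By Markov's inequality each $i$ is good with probability at least $\frac12$. So, with probability at least $\frac13$, at least a quarter of the indices are good. Condition on such inputs. For good $i$, the variable $\tilde f(e_i)$ is centred Gaussian with variance at least $\sigma^2\alpha_i^2/n_i\ge c/(nt)$. Hence $Y=\sum_{i\text{ good}}|\tilde f(e_i)|^p$ satisfies
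$$\E Y\ge c\,t^{-1/b}(nt)^{-p/2}=c\,\phi(t)^p .$$
Minkowski's inequality and the equivalence of Gaussian moments give $[Y]_2\le C\,\E Y$. By the Paley--Zygmund inequality, $Y\ge\frac12\E Y$ with probability at least $c$. Finally, $\|\tilde f\|_p^p\ge tY$ by \eqref{kl}. \qed

\begin{corollary}\label{cor1}
Let Assumptions \ref{a1}--\ref{a4} hold with any index function, and let $n$ be large and $\eta\ge1/n$. For spectral cut-off, each of the following bounds holds with probability at least $1-\eta$.
\begin{enumerate}
\item If $\lambda=\lambda_*/4$, then $\|\fz-\fd\|$ is at most $C\phi(\lambda_*)\big(1+(\ell\lambda_*^{1/b})^{1/2}\big)$, and so is $\lambda_*^{-1/2}\|\fz-\fd\|_2$.
\item If $\Delta=0$ and $\lambda=\lambda_{n,p}/4$, then $\|\fz-\fd\|_p\le C\lambda_{n,p}^{1/p}\phi(\lambda_{n,p})\sqrt\ell$.
\end{enumerate}
The same is true for any family whose qualification covers $t^\theta\phi(t)$, with $\theta=0,\frac12,\frac1p$ for the three norms respectively.
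\end{corollary}

\begin{proof}
Condition \eqref{range} holds by \eqref{lamlow}. Insert Example \ref{ex} and $\N(\lambda)\le C\lambda^{-1/b}$ into Theorem \ref{thm1}.
\end{proof}

\begin{corollary}\label{cor2}
Let $\phi(t)=t^r$ with $r>0$, and let $\dim H=\infty$. The minimax rate over $\mathcal P$ in $L^p$ is
$$\Rt_{n,p}\asymp\begin{cases}n^{-\frac{r+1/p+(1/2-1/p)/b}{2r+1+1/b}},&2\le p<4r+4,\\[4pt](\log n/n)^{\frac{r+1/p}{2r+1}},&4r+4\le p<\infty.\end{cases}$$
Over the well-specified models in $\mathcal P$, the minimax rate is the same, and the best rate of a linear estimator is $n^{-\frac{r+1/p}{2r+1+2/(bp)}}$. For $p>2$ this is slower by a power of $n$.
\end{corollary}

\begin{proof}
We have
$$\Rt_{n,p}^p=\sup_{t\le\lambda_*}\min\Big\{t^{1+rp},\ t^{2r+2-p/2}\big(n^{-1}\log(e\lambda_*/t)\big)^{p/2-1}\Big\}.$$
If $p<4r+4$, the second expression is at most a constant times its value at $t=\lambda_*$, where it equals the minimum. If $p\ge4r+4$, the second expression is decreasing and the first is increasing, and they have the same order at $t=(\log n/n)^{1/(2r+1)}$.

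The linear rate comes from Corollary \ref{cor1}(2) and Theorem \ref{thm2}(3). Its exponent is smaller than $\frac{r+1/p}{2r+1}$, and hence smaller than $\frac12$. Adding $a=(\frac12-\frac1p)/b>0$ to its numerator and $2a$ to its denominator therefore increases it, and this produces the first exponent of the corollary.
\end{proof}

\begin{remark}
Theorem \ref{thm1} implies \cite[Theorem 3.1]{GS}, up to constants, for every $\lambda\le\|T\|$. In this range $\N(\lambda)\ge\frac12$, so their condition $n\lambda\ge256\,\N(\lambda)\ell^2$ implies \eqref{range}. Example \ref{ex} recovers their bias term, and their factor $\sqrt{\N(\lambda)}\,\ell$ is replaced by $\sqrt{\N(\lambda)}+\sqrt\ell$.

For $p>2$, Theorem \ref{thm2} improves the order of the rate for every index function. Indeed, putting $t=z\lambda_*$ in \eqref{rate} and using $\phi(t)\le\phi(\lambda_*)$ gives
$$\frac{\Rt_{n,p}^p}{\lambda_*\phi(\lambda_*)^p}\le\sup_{0<z\le1}z\min\Big\{1,\frac{\lambda_*^{1/b}\log(e/z)}z\Big\}^{p/2-1}\longrightarrow0 .$$
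\end{remark}

\begin{remark}
As in \cite{GS}, the parameters are chosen a priori, and we do not address adaptation. The estimator $\hat f$ depends on $\phi$ and $b$ only through $\lambda_*$, and in general it is not an element of $H$. A value of $K$ that is admissible for $p$ is admissible for every exponent in $[2,p]$.

The lower bounds concern the worst marginal, and particular marginals may allow faster rates. They remain valid if $\rho_H$ must have compact support, as in \cite{GS}. To see this, replace each atom $e_i$ with $i\notin D_t$ by an atom $i^{-(b-1)/4}e_i$ of mass $c_0i^{-(b+1)/2}$. This changes neither $T$ nor \eqref{kl}.
\end{remark}

It remains to give the lemmas. The first one collects known inequalities.

\begin{lemma}\label{tools}
Let $q\ge2$. All sums below are finite, and $C$ is an absolute constant.
\begin{enumerate}
\item[(a)] \cite[Theorem 3.3]{Pin} Let $Z_i$ be independent vectors in a separable Hilbert space with $\sum_i\E\|Z_i\|^k\le k!\,V^2B^{k-2}$ for all integers $k\ge2$. Then $\big[\|\sum_i(Z_i-\E Z_i)\|\big]_q\le C(\sqrt q\,V+qB)$.
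\item[(b)] \cite[Theorem 4.1]{Pin} Let $X_s$ be real martingale differences, and let $\E_{s-1}$ be the conditional expectation given the past. Then
$$\Big[\sum_sX_s\Big]_q\le C\sqrt q\,\Big[\sum_s\E_{s-1}X_s^2\Big]_{q/2}^{1/2}+Cq\big[\max_s|X_s|\big]_q .$$
\item[(c)] \cite{Bou} Let $Z_i\in H$ be i.i.d.\ and centred, with $\|Z_i\|\le B$ and $\sum_i\E\langle u,Z_i\rangle^2\le V^2\|u\|^2$ for all $u$. For $t>0$, with probability at least $1-e^{-t}$, $\|\sum_iZ_i\|\le C(\E\|\sum_iZ_i\|+\sqrt t\,V+tB)$.
\item[(d)] \cite{Tal}, \cite[Lemma 4.6]{LT} Let $\omega_1,\dots,\omega_n$ be independent and centred, with $\E|\omega_i|^k\le k!\,\sigma^k$ for all integers $k\ge2$. Let $\mathcal E$ have i.i.d.\ coordinates with density $\frac12e^{-|t|}$. If $F$ is a seminorm on $\mathbb R^n$ with $F(\alpha)\le\min\{V|\alpha|_2,B|\alpha|_1\}$, then $[F(\omega)]_q\le C\sigma(\E F(\mathcal E)+\sqrt q\,V+qB)$.
\item[(e)] \cite[Theorem 7.7.1]{Tro}, \cite{Min} Let $X_i$ be independent centred self-adjoint Hilbert--Schmidt operators with $\|X_i\|\le B$ and $\sum_i\E X_i^2\preceq W$. For $t\ge\|W\|^{1/2}+B/3$,
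$$\PP\Big(\Big\|\sum_iX_i\Big\|>t\Big)\le14\,\frac{\tr W}{\|W\|}\exp\Big(-\frac{t^2/2}{\|W\|+Bt/3}\Big).$$
\end{enumerate}
\end{lemma}

For $\omega=\mathcal E$, part (d) is Talagrand's concentration inequality for the product exponential measure. The general case follows by symmetrization and the cited comparison lemma. The next lemma is standard; compare \cite{LRRC,FS}.

\begin{lemma}\label{event}
If $n\lambda\ge10$, then $\PP(\A_\lambda^c)\le14(1+\N(\lambda))e^{-n\lambda/10}$.
\end{lemma}

\begin{proof}
The operators $X_i=n^{-1}(T+\lambda)^{-1/2}(x_i\otimes x_i-T)(T+\lambda)^{-1/2}$ satisfy $\|X_i\|\le1/(n\lambda)$ and $\sum_i\E X_i^2\preceq(n\lambda)^{-1}T(T+\lambda)^{-1}$. Let $W$ be the last operator with one largest eigenvalue raised to $1/(n\lambda)$, and apply Lemma \ref{tools}(e) with $t=\frac12$.
\end{proof}

The following is a version of the $L^p$ embedding of power spaces used in \cite{ZLL}.

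\begin{lemma}\label{interp}
If $A$ is bounded, positive and invertible, and $T\preceq A$, then $\|h\|_p\le\|A^{1/p}h\|$ for $h\in H$ and $2\le p<\infty$.
\end{lemma}

\begin{proof}
Complexify $H$ and put $u=A^{1/p}h$. The map $U(z)=A^{-z/2}u$, regarded as taking values in $L^\infty(\rho_H)$, is analytic and bounded on the strip $0\le\operatorname{Re}z\le1$. We have $\|U(z)\|_\infty\le\|u\|$ for $\operatorname{Re}z=0$, and $\|U(z)\|_2\le\|T^{1/2}A^{-1/2}\|\|u\|\le\|u\|$ for $\operatorname{Re}z=1$. Complex interpolation between $L^\infty$ and $L^2$ gives $\|h\|_p=\|U(2/p)\|_p\le\|u\|$.
\end{proof}

The next lemma transfers the source condition from $T$ to $\Tx$, using only the monotonicity of $\phi$. Its second half uses the Sylvester equation behind the Davis--Kahan theorem \cite{DK}.

\begin{lemma}\label{source}
Let $f\in\Omega_{\phi,R}$ be deterministic and let $n\lambda\ge2\ell$. Put $I_0=[0,\lambda]$, $I_k=(2^{k-1}\lambda,2^k\lambda]$ for $k\ge1$, and $P_k=\one_{I_k}(\Tx)$. There are numbers $a_k\ge0$ and random variables $d_k\ge0$ such that, on $\A_\lambda$,
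$$\|P_kf\|\le\phi(2^{k+1}\lambda)\,a_k+(2^k\lambda)^{-1/2}d_k\qquad(k\ge0).$$
Moreover $\sum_ka_k^2\le(15R)^2$, and with probability at least $1-\eta/16$ we have $\sum_kd_k^2\le C\|f\|^2\ell/n$, where $C$ is absolute.
\end{lemma}

\begin{proof}
Write $f=\phi(T)v$, $Q_j=\one_{I_j}(T)$ and $h_k=\sum_{j>k+1}Q_jf$. On $\A_\lambda$,
$$\|P_kQ_j\|\le\|P_k(\Tx+\lambda)^{-1/2}\|\,\|(\Tx+\lambda)^{1/2}(T+\lambda)^{-1/2}\|\,\|(T+\lambda)^{1/2}Q_j\|\le3\cdot2^{(j-k)/2}.$$
The claimed inequality therefore holds with
$$a_k=3\sum_{j\le k+1}2^{(j-k)/2}\|Q_jv\|,\qquad d_k=(2^k\lambda)^{1/2}\|P_kh_k\| .$$
Young's convolution inequality gives $(\sum_ka_k^2)^{1/2}\le3\sqrt2\,(1-2^{-1/2})^{-1}R\le15R$.

The vector $h_k$ lies in the spectral subspace of $T$ above $2^{k+1}\lambda$, while $\|P_k\Tx^i\|\le(2^k\lambda)^i$. Hence $P_k\Tx^iT^{-i}h_k\to0$ as $i\to\infty$, and telescoping gives
$$P_kh_k=\sum_{i\ge0}P_k\Tx^i\,(T-\Tx)\,T^{-i-1}h_k .$$
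Let $q=2\ell\le n\lambda$ and $u=T^{-i-1}h_k$. Apply Lemma \ref{tools}(a) with $V=\|T^{1/2}u\|/\sqrt n$ and $B=\|u\|/n\le V/\sqrt{n\lambda}$. It gives
$$\big[\|(T-\Tx)u\|\big]_q\le C\sqrt{q/n}\,\|T^{1/2}u\|\le C\sqrt{q/n}\,(2^{k+1}\lambda)^{-i}\|T^{-1/2}h_k\| .$$
Summing over $i$, we get $[\|P_kh_k\|]_q\le C\sqrt{q/n}\,\|T^{-1/2}h_k\|$. By Minkowski's inequality,
$$\Big[\sum_kd_k^2\Big]_{q/2}\le\frac{Cq}n\sum_k2^k\lambda\|T^{-1/2}h_k\|^2\le\frac{Cq}n\|f\|^2,$$
because $\sum_{k:\,2^{k+1}\lambda<\mu}2^k\lambda\le\mu$ for every $\mu>0$. Now apply \eqref{markov} to $(\sum_kd_k^2)^{1/2}$.
\end{proof}

\begin{lemma}\label{noise}
Fix inputs for which $\A_\lambda$ holds. Let $2\le p\le q$ and $(t+\lambda)|g(t)|\le G$ on $[0,1]$. Suppose that a random vector $\zeta$ satisfies
$$[\langle u,\zeta\rangle]_q\le\Gamma\sqrt{q/n}\,\|(\Tx+\lambda)^{1/2}u\|\qquad(u\in H).$$
Then
$$\big[\|g(\Tx)\zeta\|_p\big]_q\le\sqrt2\,G\,\Gamma\sqrt{\frac q{n\lambda}}\,(\lambda\N(\lambda))^{1/p}.$$
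If $\zeta=\Sx\omega$, with $\omega$ as in Lemma \ref{tools}(d), the hypothesis holds with $\Gamma=C\sigma(1+\sqrt{q/(n\lambda)})$, where $C$ is absolute.
\end{lemma}

\begin{proof}
The function $\Lambda(x)=\lambda\langle x,(T+\lambda)^{-1}x\rangle$ takes values in $[0,1]$ and has integral $\lambda\N(\lambda)$. Hence $\|\Lambda^{1/2}\|_p\le(\lambda\N(\lambda))^{1/p}$. Put $\xi=g(\Tx)\zeta$. The choice $u=g(\Tx)x$ gives
$$[\xi(x)]_q\le G\,\Gamma\sqrt{q/n}\,\|(\Tx+\lambda)^{-1/2}x\|\le\sqrt2\,G\,\Gamma\sqrt{q/(n\lambda)}\,\Lambda(x)^{1/2}.$$
Since $q\ge p$, Minkowski's integral inequality gives $[\|\xi\|_p]_q\le\|[\xi(\cdot)]_q\|_p$, and the bound follows. The last claim is Lemma \ref{tools}(a) with $V=\sigma\|\Tx^{1/2}u\|/\sqrt n$ and $B=\sigma\|u\|/n$.
\end{proof}

\begin{lemma}\label{sgd}
Let Assumptions \ref{a1}--\ref{a3} hold, and let $\bar w$ be as in Definition \ref{est}, with $\gamma\le1$. Then $\E\bar w=\fd-\pi(T)\fd$, where $0\le\pi(t)\le e^{-t/\lc}$ on $[0,1]$. Moreover, there are absolute constants $C$ and $c_1\in(0,1)$ such that, for $2\le q\le c_1n\lc$ and $u\in H$,
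$$[\langle u,\bar w-\E\bar w\rangle]_q\le C(\sigma+R)\sqrt{q/n}\,\|(T+\lc)^{-1/2}u\| .$$
\end{lemma}

\begin{proof}
We drop the primes. Put $h_s=w_s-\fd$ and $Z_s=\epsilon_sx_s+(T-x_s\otimes x_s)h_{s-1}$. The $Z_s$ are martingale differences, and $h_s=(I-\gamma T)h_{s-1}+\gamma Z_s$. Thus
\begin{equation}\label{unroll}
h_k=-(I-\gamma T)^k\fd+\gamma\sum_{s=1}^k(I-\gamma T)^{k-s}Z_s .
\end{equation}
This proves the first claim, with $\pi(t)=\frac1n\sum_{k=n+1}^{2n}(1-\gamma t)^k$.

Let $D=\max_{0\le k\le2n}\sup_{\|x\|\le1}[\langle h_k,x\rangle]_q$. It is finite, because $\|h_s\|\le\|h_{s-1}\|+\gamma|\epsilon_s|$. We claim that, for deterministic vectors $v_1,\dots,v_{2n}$,
\begin{equation}\label{mart}
\sum_s\|T^{1/2}v_s\|^2\le V^2,\quad\max_s\|v_s\|\le\frac V{\sqrt q}\quad\Longrightarrow\quad\Big[\sum_s\langle v_s,Z_s\rangle\Big]_q\le C(\sigma+D)\sqrt q\,V .
\end{equation}
Lemma \ref{tools}(a) gives $[\sum_s\epsilon_s\langle v_s,x_s\rangle]_q\le C\sigma\sqrt q\,V$. The rest of the sum is $\sum_sX_s$, where $X_s=\E_{s-1}Y_s-Y_s$ and $Y_s=\langle v_s,x_s\rangle\langle h_{s-1},x_s\rangle$. Since $x_s$ is independent of $h_{s-1}$, Minkowski's inequality gives
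$$\Big[\sum_s\E_{s-1}X_s^2\Big]_{q/2}\le\sum_s\int\langle v_s,x\rangle^2[\langle h_{s-1},x\rangle]_q^2\,d\rho_H(x)\le D^2V^2 .$$
For the same reason,
$$\sum_s\E|X_s|^q\le(2D)^q\sum_s\int|\langle v_s,x\rangle|^q\,d\rho_H(x)\le(2D)^qV^2(V/\sqrt q)^{q-2}=q\,(2DV/\sqrt q)^q .$$
Hence $[\max_s|X_s|]_q\le3DV/\sqrt q$, and Lemma \ref{tools}(b) proves \eqref{mart}.

We use \eqref{mart} twice, noting that $q\gamma\le c_1<1$. First let $\|x\|\le1$, and take $v_s=\gamma(I-\gamma T)^{k-s}x$ for $s\le k$ and $v_s=0$ otherwise. Since $\gamma t\sum_{i\ge0}(1-\gamma t)^{2i}\le1$ for $0<t\le1$, the conditions hold with $V=\sqrt\gamma$. By \eqref{unroll}, $D\le R+C\sqrt{c_1}\,(\sigma+D)$. For small $c_1$ this gives $D\le2R+\sigma$.

Next, \eqref{unroll} shows that $\bar w-\E\bar w=\sum_{s=1}^{2n}W_s(T)Z_s$, where
$$0\le W_s(t)=\frac\gamma n\sum_{k=\max\{s,n+1\}}^{2n}(1-\gamma t)^{k-s}\le\min\Big\{\gamma,\frac1{nt}\Big\}\le\frac2{n(t+\lc)} .$$
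Take $v_s=W_s(T)u$ and $V^2=8n^{-1}\|(T+\lc)^{-1/2}u\|^2$. Then $\sum_s\|T^{1/2}v_s\|^2\le V^2$ and $\|v_s\|\le\sqrt\gamma\,V\le V/\sqrt q$. So \eqref{mart} gives the second claim.
\end{proof}

Part (a) of the last lemma is a familiar property of soft thresholding. Part (b) is the splitting argument used for embeddings of Besov spaces \cite{Jaw}.

\begin{lemma}\label{elem}
\textup{(a)} For real $a,z$ and $\tau>0$, $|\soft_\tau(a+z)-a|\le\min\{|a|,2\tau\}+(|z|-\tau)_+$.

\textup{(b)} Let $p>2$, $0\le b_j\le t_j$ and $t_{j+1}\ge\sqrt2\,t_j>0$ for finitely many $j$. Then $(\sum_jb_j)^p\le C\sum_jt_j^{p-2}b_j^2$, where $C$ depends only on $p$.
\end{lemma}

\begin{proof}
(a) If $|z|\le\tau$, then $\soft_\tau(a+z)$ lies between $0$ and $a$, and within $2\tau$ of $a$. The general case follows because $\soft_\tau$ is $1$-Lipschitz.

(b) Suppose that $S=\sum_jb_j>0$. The indices with $t_j\le S/8$ contribute at most $\frac S8(1-2^{-1/2})^{-1}\le S/2$ to this sum. The Cauchy--Schwarz inequality over the other indices gives
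\[\frac{S^2}4\le\Big(\sum_{t_j>S/8}t_j^{2-p}\Big)\sum_jt_j^{p-2}b_j^2\le CS^{2-p}\sum_jt_j^{p-2}b_j^2 .\qedhere\]
\end{proof}

\end{document}
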